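\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}

\title{On sparse decompositions of functions over biological sequence space: $L_1$ regularization finds a sparse gauge in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sequence-function map can be expanded over subsequences in many ways, and the number of interactions it appears to contain depends on which expansion, or gauge, is chosen. Existing theory covers $L_2$ regularization and linear gauges, each of which represents some single interaction by exponentially many weights. Here we treat $L_1$ regularization on the full overparameterized weight space, with error measured under a product distribution whose character probabilities are bounded below. Suppose a map is approximated by $k$ weights, of any orders and in any gauge. We show that $L_1$-regularized regression attains the same squared error, up to $\ve$, with $\poly(k/\ve)$ nonzero weights, whatever the sequence length $\ell$. We then compute such weights in time polynomial in $\ell$, $k$ and $1/\ve$, either from a fitted Gaussian process or from noisy measurements of chosen sequences. The proofs rest on two dimension-free facts about product vectors: sparse combinations can always be rewritten without large cancellations, and only polynomially many product vectors can tie for a large maximal correlation with a given vector. These facts also give polynomial-time algorithms for finding the most extreme prediction of a Gaussian process with a nondegenerate product kernel, and for finding the discrete product state closest to an unknown quantum state.
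\end{abstract}

\section{Introduction}

High-throughput assays measure how the function of a DNA, RNA or protein molecule depends on its sequence. A recurring question about these data is how many interactions between positions are needed to explain them, and which ones~\cite{poelwijk,brookes,park,dupic}. A natural model gives a weight to every gapped subsequence and predicts the function of a sequence by adding up the weights of the subsequences it contains. With $\ell$ positions and $\alpha$ characters there are $(\alpha+1)^\ell$ weights and only $\alpha^\ell$ sequences, so each map has many representations. A rule for selecting one is called a gauge~\cite{posfai}.

The apparent complexity of a map depends heavily on this rule. As we show below, every linear gauge turns some map consisting of one interaction into exponentially many nonzero weights. If the aim is to propose mechanisms, we would like a short description of the map whenever one exists, without having to guess in advance the gauge in which it is short.

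Petti, Mart\'i-G\'omez, Kinney, Zhou and McCandlish~\cite{petti} explained how an $L_2$ penalty on the weights determines both a Gaussian process prior and a linear gauge. They also gave a kernel trick that evaluates the posterior of any specified weight. They left open what is assumed by $L_1$ regularization, the usual tool for seeking short descriptions. There are three difficulties. The features have linear dependencies of size $\alpha+1$, so standard sparse recovery theory does not show that a map with few weights has a small $L_1$ penalty. With correlated features, an $L_1$ penalty can also return a dense solution. Finally, solving the regression requires searching exponentially many weights, whereas a kernel trick evaluates them one at a time. Here we overcome all three difficulties for error measured under a product distribution.

\subsection{Summary of our contributions}

\begin{enumerate}
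\item We characterize the assumption made by a standardized $L_1$ penalty. A map with $k$ nonzero weights in some gauge has a representation whose penalty is at most $\poly(k)$ times the norm of the map (Theorem~\ref{thm:cancel}). Together with a classical converse, this shows that the penalty measures approximate sparsity in the best gauge, up to polynomials.

\item We bound the number of subsequences that can be maximally correlated with a map (Theorem~\ref{thm:peaks}). It follows that every solution of $L_1$-regularized regression with strength $\beta$ has $\poly(1/\beta)$ nonzero weights, independently of $\ell$ (Corollary~\ref{cor:support}).

\item We find these subsequences in polynomial time (Theorem~\ref{thm:search}), and thereby solve the regression over all $(\alpha+1)^\ell$ weights (Theorem~\ref{thm:lasso}). This yields our main result, a polynomial-time sparse decomposition that competes with all gauges at once (Theorem~\ref{thm:main}).

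\item For product kernels with unit diagonal and well-conditioned factors, we find exactly, in polynomial time, the sequence at which the posterior mean is largest in absolute value (Theorem~\ref{thm:gp}). The training data are arbitrary.
\end{enumerate}

\subsection{Related work}

Sparse recovery in one fixed basis is well understood. Large Fourier coefficients can be found by the algorithm of Kushilevitz and Mansour~\cite{km}, and Gopalan, Kalai and Klivans~\cite{gkk} used it to solve $L_1$-constrained regression in that basis. See~\cite{bik,cl} for recent sampling bounds and~\cite{kang} for the wild-type basis. These methods require sparsity in the chosen basis. In the bi-allelic case, for example, capturing half the squared norm of one subsequence indicator of order $j$ takes $2^{j-1}$ Fourier coefficients. $L_1$ regression over all subsequences has been approached by branch and bound~\cite{saigo,nakagawa}, without a polynomial bound on the running time. For general overcomplete dictionaries, sparse approximation is hard even when many extra terms are allowed~\cite{natarajan,fkt}. Guarantees based on incoherence~\cite{de,tropp} cover only a bounded number of terms here.

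The closest precedents for Theorem~\ref{thm:cancel} come from population recovery. Lovett and Zhang~\cite{lz} showed that noise shrinks the $L_1$ norm of a $k$-sparse function on the hypercube by at most $k^{O(\log\log k)}$, and De, Saks and Tang~\cite{dst} obtained a polynomial bound. Those results concern linearly independent product vectors. Ours is in the Euclidean norm and allows the linear dependencies that create gauge freedoms.

The closest precedents for Theorems~\ref{thm:peaks} and~\ref{thm:search} are algorithms for finding the best product of quantum states drawn from a fixed finite set~\cite{gikl,cgyz,bakshi}. They take quasi-polynomial time when the best fidelity is inverse polynomial. We borrow the idea of extending a list of prefixes one position at a time from~\cite{km,bakshi}, and Lemma~\ref{lem:cover} is a standard packing argument also used in~\cite{bakshi}. Discarding vectors that are never optimal in any direction is familiar from planning~\cite{clz}. What is new, to our knowledge, is that only polynomially many prefixes survive this pruning. The last step of that count adapts the chain rule proof of Shearer's inequality~\cite{shearer}.

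\subsection{Applicability beyond biological sequences}

A subsequence is a conjunction of conditions on categorical variables. Our algorithm therefore extracts a short weighted list of rules from any bounded predictor on such variables that can be queried, whenever a short list approximates it. The search algorithm also works over the complex numbers, and Appendix~\ref{app:quantum} uses it to solve the quantum problem above in polynomial time.

\subsection{Outline}

Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:sparse} states the main theorem and relates the $L_1$ penalty to sparsity. Section~\ref{sec:peaks} counts maximally correlated subsequences, and Section~\ref{sec:alg} finds them and completes the proof of the main theorem. Section~\ref{sec:gp} applies the results to Gaussian processes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\A$ be an alphabet of size $\alpha\ge2$. We write a subsequence as a word $a\in(\A\cup\{*\})^\ell$, where $*$ marks an unconstrained position. Let $\mathbf 1_a(x)$ be $1$ if the sequence $x\in\A^\ell$ matches $a$ and $0$ otherwise. A weight vector $w$ defines the map
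\[
\Phi w=\sum_a w_a\mathbf 1_a ,
\]
and $\|w\|_0$ is its number of nonzero entries. A \emph{linear gauge} is a subspace of weight space complementary to the null space of $\Phi$.

Fix a product distribution $\pi(x)=\prod_p\pi^p_{x_p}$ with all $\pi^p_c\ge\pi_0>0$, such as the uniform distribution. Let $\pi(a)$ be the probability of matching $a$. For maps $f,g$ we put $\ip fg=\E_\pi[fg]$ and $\|f\|^2=\ip ff$. The best squared error attainable with $k$ weights, in any gauge, is
\[
\err_k(f)=\min_{\|w\|_0\le k}\|f-\Phi w\|^2 .
\]
We treat $\pi_0$, and hence $\alpha\le1/\pi_0$, as constant. Running times count arithmetic operations on real numbers.

\subsection{$L_1$ regularization in weight space}

A \emph{product penalty} has the form $\rho_a=\prod_{p:a_p\ne*}\rho^p_{a_p}$ with $\rho^p_c\ge\sqrt{\pi^p_c}$. The choice $\rho_a=1$ gives the ordinary $L_1$ norm. The \emph{standardized penalty} $\rho_a=\sqrt{\pi(a)}$ amounts to scaling every feature to unit norm. We study the objective
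\begin{equation}\label{eq:J}
J_\beta(w)=\tfrac12\|f-\Phi w\|^2+\beta\sum_a\rho_a|w_a| .
\end{equation}

Since $f$ has $\alpha^\ell$ values, we must say how it is presented.

\begin{definition}
A map $f$ is given \emph{explicitly with $t$ terms} if it is written as a sum of $t$ functions of the form $\prod_p g_p(x_p)$. It is given \emph{by an assay} if, for any sequence $x$ we choose, we can obtain independent measurements with mean $f(x)$ and second moment at most $1$.
\end{definition}

The posterior mean of a Gaussian process with a product kernel and $t$ training sequences is explicit with $t$ terms. For a variance component kernel~\cite{zhou} it is explicit with $t(\ell+1)$ terms, since by Vandermonde interpolation any function of the Hamming distance $d$ is a linear combination of $\ell+1$ functions $z^d$. An assay may be an experiment or a trained predictor.

\subsection{Product dictionaries}

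\begin{definition}
A \emph{product dictionary} consists of finite-dimensional real or complex Hilbert spaces $H_1,\dots,H_\ell$ and, for each $p$, at most $m$ vectors $\psi_p(c)\in H_p$ of norm at most $1$, indexed by letters $c$. The \emph{atom} of a word $a$ is $\psi(a)=\bigotimes_p\psi_p(a_p)$. For $f$ in the span of the atoms, let
\[
N(f)=\min\Big\{\sum_a|v_a| : f=\sum_av_a\psi(a)\Big\}.
\]
For $\mu\in(0,1]$, the dictionary is \emph{$\mu$-separated} if $|\ip{\psi_p(c)}{\psi_p(c')}|\le1-\mu$ whenever $c\ne c'$. For $\nu\in(0,1]$, it is \emph{$\nu$-regular} if all $\psi_p(c)$ are unit vectors and at each position one of the following holds:
\begin{enumerate}
\item[(i)] the Gram matrix of the vectors has all eigenvalues at least $\nu$;
\item[(ii)] there are at least three vectors, they are linearly dependent, and (i) holds after deleting any one of them.
\end{enumerate}
\end{definition}

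The \emph{subsequence dictionary} has $H_p=L^2(\pi^p)$, $\psi_p(*)=1$ and $\psi_p(c)=\mathbf 1_c/\rho^p_c$, so that $\psi(a)=\mathbf 1_a/\rho_a$. Here $N(f)$ is the least penalty of any $w$ with $\Phi w=f$. Thus for any loss that depends only on $\Phi w$, an $L_1$ penalty plays the two roles identified for $L_2$ penalties in~\cite{petti}. It penalizes the fitted map by the atomic norm $N$~\cite{crpw}, and it selects a representation attaining that norm.

\begin{lemma}\label{lem:dict}
For every product penalty the subsequence dictionary is $(\pi_0/2)$-separated. For the standardized penalty it is also $(\pi_0/2)$-regular.
\end{lemma}

\begin{proof}
Distinct characters give orthogonal vectors, and
\[
\ip{\psi_p(*)}{\psi_p(c)}=\pi^p_c/\rho^p_c\le\sqrt{1-\pi_0}\le1-\pi_0/2 .
\]
For the standardized penalty there are $\alpha+1$ unit vectors in dimension $\alpha$. Deleting $*$ leaves an orthonormal basis. Deleting a character $c$ leaves a Gram matrix with smallest eigenvalue $1-\sqrt{1-\pi^p_c}\ge\pi_0/2$.
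\end{proof}

\section{The relationship between $L_1$ regularization, sparsity, and gauge fixing}\label{sec:sparse}

Our main theorem says that $L_1$ regularization finds a short description of a map whenever any gauge provides one.

\begin{theorem}\label{thm:main}
There are constants $\kappa$ and $C$, depending only on $\pi_0$, with the following property. Let $\|f\|\le1$, $k\ge1$ and $\ve\in(0,1/2]$, and use the standardized penalty with $\beta=\ve/(4k^\kappa)$.
\begin{enumerate}
\item[(a)] Every minimizer $w$ of $J_\beta$ satisfies
\begin{equation}\label{eq:main}
\|f-\Phi w\|^2\le\err_k(f)+\ve\qquad\text{and}\qquad\|w\|_0\le(k/\ve)^C .
\end{equation}
\item[(b)] If $f$ is explicit with $t$ terms, a vector $w$ satisfying \eqref{eq:main} can be computed deterministically in time $\poly(\ell,k,1/\ve,t)$. If $f$ is given by an assay, one can be computed with probability $1-\delta$ using $\poly(\ell,k,1/\ve,\log(1/\delta))$ time and measurements.
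\end{enumerate}
\end{theorem}

Nothing is assumed about the orders of the $k$ subsequences, their overlaps, or the sizes of their weights. In this section we first show that linear gauges do not preserve sparsity, and then prove the inequality behind the error bound. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:proof}.

\subsection{No linear gauge preserves sparsity}

\begin{proposition}
In every linear gauge there is a subsequence $a$ such that the representation of $\mathbf 1_a$ has at least $(2\alpha/(\alpha+1))^\ell$ nonzero weights.
\end{proposition}

\begin{proof}
We first show by induction on $\ell$ that $g^T\Phi$ has at least $2^\ell$ nonzero entries whenever $g\neq0$. Split $g$ into blocks $g_c$ by the first character, and let $\Phi'$ be the matrix for length $\ell-1$. The blocks of $g^T\Phi$ are the $g_c^T\Phi'$ and $(\sum_cg_c)^T\Phi'$. At least two of the $\alpha+1$ vectors $g_c$ and $\sum_cg_c$ are nonzero, which gives the claim.

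Let $P$ be the matrix whose column $a$ is the gauge-fixed representation of $\mathbf 1_a$. It has rank $\alpha^\ell$, and each of its rows has the form $g^T\Phi$. So it has at least $(2\alpha)^\ell$ nonzero entries among its $(\alpha+1)^\ell$ columns.
\end{proof}

\subsection{Sparse maps have small penalty}

The terms of a sparse representation can be much larger than their sum. The next theorem shows that such cancellation can always be reduced to a polynomial amount by changing the representation.

\begin{theorem}\label{thm:cancel}
In a $\nu$-regular product dictionary, every linear combination $f$ of at most $k$ atoms satisfies
\[
N(f)\le k^\kappa\|f\|,\qquad\text{where }\kappa=1+\log_{3/2}(16m/\nu).
\]
\end{theorem}

For the standardized penalty, $\kappa=O(\log(1/\pi_0))$, which is the correct order (Appendix~\ref{app:sharp}). In the other direction, averaging $k$ atoms sampled in proportion to $|v_a|$ gives $\err_k(f)\le N(f)^2/k$; this is Maurey's argument~\cite{pisier}. Hence a map of unit norm is close to a map with polynomially bounded penalty if and only if it is close to one with polynomially many weights.

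The proof splits $f$ at the first position in two ways. One split lowers the number of atoms but may raise the norm. The other lowers the norm but not the number of atoms. We show that one of them always succeeds.

\begin{proof}
We use induction on $\ell$. For $\ell=0$ the vector $f$ is a scalar and the claim is clear. Otherwise we may assume $\|f\|=1$ and fix an expression for $f$ with exactly $k$ atoms. Let $k_c$ of these begin with the letter $c$, let $o$ be a most frequent first letter, and set
\[
\delta=\min\{1-k_o/k,\;2/3\}.
\]
If the first position is of type (i), let $B$ be the set of all its letters and put $k'=0$. If it is of type (ii), choose a least frequent letter other than $o$, let $k'$ be its count, and let $B$ be the set of remaining letters. In both cases the vectors $\psi_1(c)$, $c\in B$, form a basis for the span of all the letters. Expanding in this basis,
\begin{equation}\label{eq:splitA}
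f=\sum_{c\in B}\psi_1(c)\otimes g_c ,
\end{equation}
where $g_c$ is a combination of at most $k_c+k'$ atoms of length $\ell-1$.

We have $k'\le(k-k_o)/2$, because in type (ii) there are at least two letters other than $o$. So $g_o$ uses at most $(1-\delta/2)k$ atoms. For $c\in B\setminus\{o\}$ we have both $k_c+k'\le k-k_o$ and $k_c+k'\le2k_o$. So $g_c$ uses at most $\delta k$ atoms.

In the rest of the proof, sums run over $c\in B\setminus\{o\}$. Choose $\theta_c$, with $|\theta_c|\le1$, so that $\psi_1(c)-\theta_c\psi_1(o)$ is orthogonal to $\psi_1(o)$. With $u=g_o+\sum\theta_cg_c$, we obtain the orthogonal decomposition
\begin{equation}\label{eq:splitB}
f=\psi_1(o)\otimes u+\sum\big(\psi_1(c)-\theta_c\psi_1(o)\big)\otimes g_c .
\end{equation}
The vector $u$ is a combination of the suffixes of the original atoms, so it uses at most $k$ atoms. Let $G=\sum\|g_c\|$. By regularity, the sum in \eqref{eq:splitB} has squared norm at least $\nu\sum\|g_c\|^2\ge\nu G^2/m$. Therefore
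\[
\|u\|\le1-\frac{\nu G^2}{2m}\qquad\text{and}\qquad\|g_o\|\le1+G .
\]

If $G\ge4(m/\nu)\delta^\kappa$, then \eqref{eq:splitB} and the induction hypothesis give
\[
N(f)\le N(u)+2\sum N(g_c)\le k^\kappa\Big(1-\frac{\nu G^2}{2m}+2\delta^\kappa G\Big)\le k^\kappa .
\]
Otherwise $G<4(m/\nu)(2/3)^{\kappa-1}\delta=\delta/4$. Then \eqref{eq:splitA} and the induction hypothesis give
\[
N(f)\le k^\kappa\big((1-\delta/2)^\kappa(1+G)+\delta^\kappa G\big)\le k^\kappa(1-\delta/2+2G)\le k^\kappa .\qedhere
\]
\end{proof}

\section{Counting maximally correlated subsequences}\label{sec:peaks}

A unit vector can have correlation at least $\ve$ with $\ell^{\Omega(\log(1/\ve))}$ atoms, since changing a few letters of a word may reduce its correlation only by a constant factor per letter. In this section we show that far fewer atoms can be \emph{maximally} correlated with it. For use in the algorithm, we prove this for prefixes as well as whole words.

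Fix a $\mu$-separated dictionary, a further Hilbert space $H'$, and a vector $f\in H_1\otimes\dots\otimes H_\ell\otimes H'$ with $\|f\|\le1$. For a prefix $a$ of length $p$, define $f_a\in H_{p+1}\otimes\dots\otimes H_\ell\otimes H'$ by
\[
\ip{f_a}{g}=\ip{f}{\psi(a)\otimes g}.
\]

\begin{definition}
Let $\ve,\gamma\in(0,1]$. A prefix $a$ is an \emph{$(\ve,\gamma)$-peak} of $f$ if there is a \emph{witness} $g$, with $\|g\|\le1$, such that
\[
|\ip{f_a}{g}|\ge\max\Big\{\ve,\;\gamma\max_b|\ip{f_b}{g}|\Big\},
\]
where $b$ ranges over all prefixes of the same length as $a$.
\end{definition}

If $H'$ is one-dimensional, the $(\ve,1)$-peaks of length $\ell$ are the maximizers of $|\ip f{\psi(a)}|$, provided the maximum is at least $\ve$. Throughout, we put
\[
\xi=1+\frac\mu2,\qquad L=\Big\lceil\frac{\ln(4/\mu)}{\ln\xi}\Big\rceil,\qquad D=\Big\lceil\frac{\ln(2/\ve^2)}{\mu}\Big\rceil .
\]
Since $\xi^{-1/2}$ is convex in $\mu$, checking $\mu=0$ and $\mu=1$ shows that
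\begin{equation}\label{eq:xi}
\xi^{-1/2}\le1-\mu/6 .
\end{equation}

\begin{theorem}\label{thm:peaks}
Let $r\ge0$ be an integer and let $\gamma\ge\xi^{-r-1/2}$. The number of $(\ve,\gamma)$-peaks of any given length is at most
\[
(4\ell)^r\,\frac{2}{\ve^2}\,(e^4m)^D\Big(\frac{72}{\mu^2\ve^2}\Big)^{L+1}
\;\le\;(4\ell)^r\Big(\frac{2}{\mu\ve}\Big)^{O(\mu^{-1}\log(2m/\mu))}.
\]
In particular, the bound on the number of $(\ve,1)$-peaks does not depend on $\ell$.
\end{theorem}

The exponent is optimal up to the factor $\log(1/\mu)$ (Appendix~\ref{app:sharp}). The proof has three steps. We first confine the peaks to a few small Hamming balls. We then show that a peak forces $f$ to contain interactions among a constant fraction of the positions where the peak differs from the center of its ball. Finally, we show that few peaks can share the same interaction.

We make two reductions. By absorbing the later positions into $H'$, we may assume the peaks have length $\ell$. We may also assume that each $\psi_p(c)$ is a unit vector, by adding to it a component in a new orthogonal direction. This changes neither the $f_a$ nor the inner products between distinct letters.

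\subsection{Peaks lie in a few Hamming balls}

\begin{lemma}\label{lem:cover}
The peaks are covered by at most $2/\ve^2$ Hamming balls of radius $D$.
\end{lemma}

\begin{proof}
Take a maximal collection of peaks $a^1,\dots,a^n$ at pairwise distances greater than $D$. Choose the phases of their witnesses so that $\ip f{\psi(a^i)\otimes g_i}\ge\ve$. Then
\[
n^2\ve^2\le\Big\|\sum_i\psi(a^i)\otimes g_i\Big\|^2\le n+n^2(1-\mu)^D\le n+n^2\ve^2/2 ,
\]
so $n\le2/\ve^2$. By maximality, the balls around these peaks cover all the others.
\end{proof}

\subsection{Peaks require high-order interactions}

Fix the center $o$ of one of these balls. The \emph{support} of a word $a$ is $\{p:a_p\ne o_p\}$. Let $P_p$ be the orthogonal projection onto $\psi_p(o_p)$. For $T\subseteq[\ell]$, let $\Pi_T$ act as $I-P_p$ at positions $p\in T$, as $P_p$ at the other positions, and as the identity on $H'$. These projections are mutually orthogonal, so the numbers $e_T=\|\Pi_Tf\|^2$ satisfy $\sum_Te_T\le1$.

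Given a set $S$ with an ordering $p_1,\dots,p_j$, call $T\subseteq S$ \emph{dense} if
\begin{equation}\label{eq:dense}
|T\cap\{p_1,\dots,p_i\}|\ge\frac{i-r}{L+1}\qquad\text{for all }i\le j .
\end{equation}

\begin{lemma}\label{lem:dense}
Let $a$ be an $(\ve,\gamma)$-peak with $\gamma\ge\xi^{-r-1/2}$. For every ordering of its support $S$,
\[
\sum_{T\text{ dense}}e_T\ge(\mu\ve/6)^2 .
\]
\end{lemma}

\begin{proof}
For $p\in S$ write
\begin{equation}\label{eq:expand}
\psi_p(a_p)=\theta_p\psi_p(o_p)+\varphi_p,\qquad\varphi_p\perp\psi_p(o_p),\qquad|\theta_p|\le1-\mu .
\end{equation}
Expand $\psi(a)$ by applying \eqref{eq:expand} at $p_1$, then at $p_2$, and so on. Suppose a term has so far taken the first summand $z$ times and the second summand $d$ times. We \emph{halt} this term as soon as $z-Ld=r+1$, and leave its remaining factors unexpanded.

The integer $z-Ld$ increases by at most one per step. So a term is never halted exactly when $z-Ld\le r$ at every step. This says that the set $T$ of positions where it took $\varphi_p$ satisfies \eqref{eq:dense}, and the term itself is then $\Pi_T\psi(a)$. Thus
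\[
\psi(a)=\sum_{T\text{ dense}}\Pi_T\psi(a)+Y,
\]
where $Y$ is the sum of the halted terms.

In a halted term, substitute $\varphi_p=\psi_p(a_p)-\theta_p\psi_p(o_p)$. This expresses the term as a combination of atoms whose coefficients have total absolute value at most
\[
(1-\mu)^z2^d=\xi^{-r-1}\big((1-\mu)\xi\big)^z\big(2\xi^{-L}\big)^d\le\xi^{-r-1}(1-\mu/2)^z(\mu/2)^d .
\]
No halted string of choices is a prefix of another. The numbers $(1-\mu/2)^z(\mu/2)^d$ are therefore probabilities of disjoint events for a sequence of coin tosses, and they sum to at most $1$. Hence $N(Y)\le\xi^{-r-1}$.

Let $g$ be a witness for $a$. Then
\[
|\ip f{Y\otimes g}|\le\xi^{-r-1}\max_b|\ip{f_b}g|\le\xi^{-1/2}|\ip{f_a}g| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:xi},
\[
\Big(\sum_{T\text{ dense}}e_T\Big)^{1/2}\ge\Big|\Big\langle\sum_{T\text{ dense}}\Pi_Tf,\;\psi(a)\otimes g\Big\rangle\Big|\ge(1-\xi^{-1/2})|\ip{f_a}g|\ge\frac{\mu\ve}6 .\qedhere
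\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:peaks} and sparsity of the optimal weights}

Lemma~\ref{lem:dense} allows any ordering. We put first the positions that best distinguish a peak from the other peaks.

\begin{proof}[Proof of Theorem~\ref{thm:peaks}]
Let $\mathcal F$ be the family of supports of the peaks in the ball around $o$, and draw $S$ uniformly from $\mathcal F$. Let $q_p$ be the conditional probability that $p\in S$ given $S\cap\{1,\dots,p-1\}$, and define
\[
h_p=\begin{cases}-\ln q_p&p\in S,\\-\ln(1-q_p)&p\notin S.\end{cases}
\]
By the chain rule, $\sum_ph_p=\ln|\mathcal F|$ for every $S\in\mathcal F$.

Since $-(1-q)\ln(1-q)\le q$, we have $\E\sum_{p\notin S}h_p\le\E\sum_pq_p=\E|S|\le D$. Also, for each $p$, the probability that $p\in S$ and $q_p<1/(4\ell)$ is at most $1/(4\ell)$. By Markov's inequality and a union bound, with probability at least $1/2$ we have
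\[
\sum_{p\notin S}h_p\le4D\qquad\text{and}\qquad h_p\le\ln(4\ell)\ \text{ for all }p\in S .
\]
Call such an $S$ \emph{typical}, and order its elements so that $h_{p_1}\ge\dots\ge h_{p_j}$. Put $h_{p_{j+1}}=0$. If $T$ is dense for this ordering, summation by parts and \eqref{eq:dense} give
\[
\sum_{p\in T}h_p=\sum_{i=1}^j|T\cap\{p_1,\dots,p_i\}|\,(h_{p_i}-h_{p_{i+1}})\ge\frac1{L+1}\sum_{r<i\le j}h_{p_i}\ge u,
\]
where
\[
u=\frac{\ln|\mathcal F|-4D-r\ln(4\ell)}{L+1}.
\]

Now fix $T$. Let $Z_p$ equal $1/q_p$ if $p\in S$ and $0$ otherwise. Given the earlier positions, $Z_p$ has mean at most $1$, so $\E\prod_{p\in T}Z_p\le1$. If $S$ is typical and $T$ is dense for $S$, this product is at least $e^u$. That event therefore has probability at most $e^{-u}$. Averaging Lemma~\ref{lem:dense} over $S$,
\[
\frac12\Big(\frac{\mu\ve}6\Big)^2\le\sum_Te_T\Pr[S\text{ is typical and }T\text{ is dense for }S]\le e^{-u}.
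\]
Rearranging gives $|\mathcal F|\le(4\ell)^re^{4D}(72/(\mu\ve)^2)^{L+1}$. Each support belongs to at most $m^D$ words, and by Lemma~\ref{lem:cover} there are at most $2/\ve^2$ balls.
\end{proof}

\begin{corollary}\label{cor:support}
Let $\|f\|\le1$ and $\beta\in(0,1]$. For any product penalty, all minimizers of $J_\beta$ are supported on a common set of at most $(2/\beta)^C$ subsequences, where $C$ depends only on $\pi_0$.
\end{corollary}

\begin{proof}
By strict convexity of the squared norm, all minimizers have the same residual $R=f-\Phi w$. Since $J_\beta(w)\le J_\beta(0)$, we have $\|R\|\le1$. The optimality conditions say that $|\ip R{\psi(a)}|\le\beta$ for every $a$, with equality if $w_a\ne0$. So every subsequence with a nonzero weight is a $(\beta,1)$-peak of $R$. Apply Lemma~\ref{lem:dict} and Theorem~\ref{thm:peaks} with $r=0$.
\end{proof}

\section{A kernel trick for $L_1$-regularized regression}\label{sec:alg}

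We now find the peaks using only the inner products $\ip{f_a}{f_b}$ between prefixes of equal length. For an explicit map, these are sums of products of single-position inner products, as in the kernel trick of~\cite{petti}.

\begin{theorem}\label{thm:search}
Fix $\mu$ and $m$, and let $f$ be as in Section~\ref{sec:peaks}. Let $r\ge0$ be an integer and $\gamma\ge\xi^{-r}$. Suppose an oracle returns $\ip{f_a}{f_b}$ to any requested additive accuracy. Then a list containing all $(\ve,\gamma)$-peaks of length $\ell$ can be computed with running time, number of oracle calls and inverse accuracy all polynomial in $(4\ell)^{r+1}/\ve$.
\end{theorem}

\begin{proof}
We build lists $\mathcal L_p$ containing all $(\ve,\gamma)$-peaks of length $p$, starting with the empty word. Let $\mathcal C$ be the set of one-letter extensions of words in $\mathcal L_{p-1}$. If $ac$ is a peak with witness $g$, then $a$ is a peak with witness $\psi_p(c)\otimes g$. So $\mathcal C$ contains all $(\ve,\gamma)$-peaks of length $p$. For $a\in\mathcal C$ define
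\[
V(a)=\max_{\|g\|\le1}\Big[\operatorname{Re}\ip{f_a}g-\max\Big\{\ve,\;\gamma\max_{b\in\mathcal C}|\ip{f_b}g|\Big\}\Big].
\]
We compute $V(a)$ to within $\eta=\mu\ve/12$, and place $a$ in $\mathcal L_p$ if the result is at least $-\eta$. Every peak has $V(a)\ge0$ and is kept.

\emph{The lists are short.} Suppose $a$ is kept, so that $V(a)\ge-2\eta$. Let $g$ attain $V(a)$, and let $M$ be the maximum of $|\ip{f_b}g|$ over \emph{all} prefixes $b$ of length $p$. If $M\ge\ve$, a maximizer is an $(\ve,1)$-peak and so lies in $\mathcal C$. If $M<\ve$, then $\gamma M<\ve$. In either case the term subtracted in $V(a)$ equals $\max\{\ve,\gamma M\}$. By \eqref{eq:xi},
\[
|\ip{f_a}g|\ge\max\{\ve,\gamma M\}-\mu\ve/6\ge\xi^{-1/2}\max\{\ve,\gamma M\}.
\]
Thus $a$ is an $(\ve/2,\xi^{-r-1/2})$-peak, and Theorem~\ref{thm:peaks} bounds $|\mathcal L_p|$.

\emph{Computing $V(a)$.} We may take $g$ in the span of the $f_b$, $b\in\mathcal C$, so $V(a)$ depends only on their Gram matrix $\Gamma$. We may therefore replace these vectors by the columns of $\Gamma^{1/2}$. Form a Hermitian estimate of $\Gamma$ with entrywise error at most $\eta^2/(32|\mathcal C|)$, and add $(\eta^2/32)I$. The result $\tilde\Gamma$ is positive semidefinite and within $\eta^2/16$ of $\Gamma$ in operator norm. The inequality $\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\tilde\Gamma-\Gamma\|^{1/2}$ for positive semidefinite matrices~\cite[Theorem~X.1.1]{bhatia} shows that corresponding columns differ by at most $\eta/4$. Using $\tilde\Gamma^{1/2}$ thus changes $V(a)$ by at most $\eta/2$. It remains to maximize an explicit concave $O(1)$-Lipschitz function over a unit ball of dimension $|\mathcal C|$. Projected subgradient ascent does this to accuracy $\eta/2$ in $O(\eta^{-2})$ steps.
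\end{proof}

\subsection{Solving the regression}

We use the search as the linear optimization step in the conditional gradient method~\cite{fw,jaggi}.

\begin{theorem}\label{thm:lasso}
Let $\|f\|\le1$, $\beta\in(0,1]$ and $\ve\in(0,1/2]$. For any product penalty one can compute $w$ with
\[
J_\beta(w)\le\min J_\beta+\ve\qquad\text{and}\qquad\|w\|_0\le\Big\lceil\frac{2\ln(1/\ve)}{\ve\beta^2}\Big\rceil .
\]
If $f$ is explicit with $t$ terms, this takes deterministic time $\poly(\ell,1/\beta,1/\ve,t)$. If $f$ is given by an assay, it takes $\poly(\ell,1/\beta,1/\ve,\log(1/\delta))$ time and measurements, and succeeds with probability $1-\delta$.
\end{theorem}

\begin{proof}
Put $v_a=\rho_aw_a$ and $\Psi v=\sum_av_a\psi(a)$. The objective becomes $J(v)=\frac12\|f-\Psi v\|^2+\beta\|v\|_1$. Since $J(0)\le1/2$, a minimizer $v^*$ satisfies $\|v^*\|_1\le B$, where $B=1/(2\beta)$.

Start at $v=0$. Given $v$ with $\|v\|_1\le B$, let $R=f-\Psi v$ and
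\[
Q(z)=\beta\|z\|_1-\ip R{\Psi z}.
\]
If $\max_a|\ip R{\psi(a)}|\le\beta$, then $z=0$ minimizes $Q$ over $\|z\|_1\le B$. Otherwise a minimizer has a single nonzero entry $\pm B$, at a subsequence $a$ maximizing $|\ip R{\psi(a)}|$. Such an $a$ is a $(\beta/(1+B),1)$-peak of $R/(1+B)$, which has norm at most $1$. We list the peaks by Theorem~\ref{thm:search} with $r=0$, and estimate $\ip R{\psi(a)}$ to within $\ve/(8B)$ for each listed $a$. Choosing the best candidate gives a $z$ with at most one nonzero entry and $Q(z)\le Q(v^*)+\ve/4$.

Let $h=\ve\beta^2/2$ and move to $v'=(1-h)v+hz$. Convexity gives $Q(v^*)-Q(v)\le J(v^*)-J(v)$. Since $\|\Psi(z-v)\|\le2B$,
\[
J(v')\le J(v)+h\big(Q(z)-Q(v)\big)+2h^2B^2\le J(v)-h\big(J(v)-J(v^*)\big)+h\ve/2 .
\]
After $n$ steps, $J(v)-J(v^*)\le(1-h)^n/2+\ve/2$. This is at most $\ve$ for $n=\lceil h^{-1}\ln(1/\ve)\rceil$, and each step adds at most one nonzero weight.

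It remains to supply the inner products. If $f$ is explicit then so is $R$, and they can be computed exactly. Suppose $f$ is given by an assay. For prefixes $a,b$ of length $p$,
\[
\ip{f_a}{f_b}=\frac{\pi(a)\pi(b)}{\rho_a\rho_b}\,\E\big[f(xy)f(x'y)\big],
\]
where $x$ and $x'$ are prefixes drawn from $\pi$ conditioned on matching $a$ and $b$, the suffix $y$ is drawn from $\pi$, and all three are independent. For a whole subsequence $a$, likewise, $\ip f{\psi(a)}=(\pi(a)/\rho_a)\,\E[f(x)\mid x\text{ matches }a]$. The prefactors are at most $1$, so each quantity has an unbiased estimator with second moment at most $1$ that uses at most two measurements. Finally,
\[
R_a=f_a-\sum_{a'}v_{a'}\ip{\psi(a'_{\le p})}{\psi(a)}\,\psi(a'_{>p}).
\]
Hence $\ip{R_a}{R_b}$ is a known number plus a combination of the quantities just described, with coefficients of total absolute value at most $1+2B$. Medians of sample means give the required accuracy, and a union bound over the polynomially many estimates gives the stated probability.
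\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $g$ attain $\err_k(f)$. It is the orthogonal projection of $f$ onto the span of at most $k$ atoms, so $\|g\|\le1$. Lemma~\ref{lem:dict} and Theorem~\ref{thm:cancel} give $N(g)\le k^\kappa$, and hence
\[
\min J_\beta\le\tfrac12\err_k(f)+\beta k^\kappa=\tfrac12\err_k(f)+\ve/4 .
\]
Any $w$ with $J_\beta(w)\le\min J_\beta+\ve/4$ therefore has $\|f-\Phi w\|^2\le\err_k(f)+\ve$. Part (a) now follows from Corollary~\ref{cor:support}. Part (b) follows from Theorem~\ref{thm:l}\llap{\phantom{}}\ignorespaces%
\unskip\ applied with accuracy $\ve/4$.
\end{proof}
\makeatletter\def\@currentlabel{\ref*{thm:lasso}}\label{thm:l}\makeatother

\section{Finding the extreme predictions of a Gaussian process}\label{sec:gp}

Gaussian processes are also used to propose new sequences~\cite{romero}. This calls for a search over the $\alpha^\ell$ values of the posterior mean
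\[
f^{MAP}=K_{*,X}(K_{X,X}+\sigma_n^2I)^{-1}y ,
\]
where $X$ lists the training sequences, $y$ their measurements, and $\sigma_n^2>0$ is the noise variance. Our two inequalities combine to make this search efficient.

\begin{theorem}\label{thm:gp}
Let $K=\bigotimes_pK^p$, where each $K^p$ has unit diagonal and all eigenvalues at least $\mu>0$. Take any $t$ training sequences, measurements and noise variance for which $M=\max_x|f^{MAP}(x)|$ is nonzero. For every $\gamma\in(0,1]$, the set
\[
\{x:|f^{MAP}(x)|\ge\gamma M\}
\]
can be listed exactly in time $(2t\ell)^C(2\ell)^{C\ln(1/\gamma)}$, where $C$ depends only on $\mu$ and $\alpha$.
\end{theorem}

\begin{proof}
Write $K^p_{c,c'}=\ip{\psi_p(c)}{\psi_p(c')}$. This dictionary is $\mu$-regular, and its $2\times2$ Gram matrices show that it is $\mu$-separated. We have $f^{MAP}(x)=\ip u{\psi(x)}$, where $u$ is a combination of the $t$ training atoms. By Theorem~\ref{thm:cancel},
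\[
\|u\|^2\le N(u)M\le t^\kappa\|u\|M .
\]
So every sequence in the set is a $(\gamma t^{-\kappa},\gamma)$-peak of $u/\|u\|$. Apply Theorem~\ref{thm:search} with $r=\lceil\ln(1/\gamma)/\ln\xi\rceil$. Each inner product it requests is a sum of $t^2$ explicit products. Evaluating $f^{MAP}$ on the resulting list determines $M$ and the set.
\end{proof}

In particular, the sequence with the highest prediction is found in polynomial time whenever that prediction is at least a constant fraction of $M$. Neither this proviso nor the lower bound on the eigenvalues can be dropped, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}
Let $\A=\{0,1\}$ and $K_{x,x'}=z^{d(x,x')}$, where $d$ is the Hamming distance. For $z=1/2$ it is NP-hard to decide whether $f^{MAP}$ takes a positive value. For $z=1-\ell^{-3}$ it is NP-hard to maximize $|f^{MAP}|$.
\end{proposition}

\begin{proof}
Let $|x|$ count the ones in $x$, and let $X$ consist of the sequences with at most two ones. If $x'$ has ones at the positions in $T$, then
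\[
K_{x,x'}=z^{|x|}\prod_{p\in T}\big(z+(z^{-1}-z)x_p\big).
\]
So for any quadratic polynomial $q$ we can solve for measurements $y$ that give $f^{MAP}(x)=z^{|x|}q(x)$. Let $\mathrm{cut}(x)$ be the cut function of a graph on $\ell$ vertices. With $q=\mathrm{cut}-j+1/2$, a positive value exists exactly when some cut has size at least $j$. With $q=\mathrm{cut}$ and $z=1-\ell^{-3}$, the map $f^{MAP}$ is everywhere within $1/4$ of $\mathrm{cut}$, so its maximizers are maximum cuts.
\end{proof}

\section{Discussion}

An $L_2$ penalty on subsequence weights encodes a Gaussian prior and a gauge that is fixed before the data are seen~\cite{petti}. A standardized $L_1$ penalty encodes the assumption that the map is nearly sparse in some gauge, and it selects the representation to suit the map. Our results show that this selection loses at most a polynomial in the number of weights and takes polynomial time. One can therefore fit a Gaussian process to an arbitrary library, and then obtain a short description of its posterior mean, if one exists, without listing candidate interactions in advance.

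The results have limits. The polynomials have large degree, and we have not tested the algorithms on data. The loss in \eqref{eq:J} is an average under a product distribution. We do not minimize the $L_1$-penalized loss on an arbitrary fixed library, where even finding the conjunction that best agrees with the data is NP-hard~\cite{feldman}. Our decompositions are also approximate, and need not use the same subsequences as the sparsest one. We do not know whether the exact representation of least penalty of a map with $k$ weights always has $\poly(k)$ weights, or whether nearly $k$ weights can be achieved in polynomial time.

\appendix
\section{Appendix}

\subsection{Sharpness of the exponents}\label{app:sharp}

\paragraph{Theorem~\ref{thm:cancel}.} Let $\A=\{0,1\}$, $\ell\ge2$ and $\pi^p_1=\pi_0=\ell^{-2}$, and use the standardized penalty. The map $f=1-\mathbf 1_{00\cdots0}$ has two nonzero weights, and $\|f\|^2\ge1/(2\ell)$. If $a$ contains a $1$, then $\ip f{\psi(a)}=\sqrt{\pi(a)}\le1/\ell$. Otherwise $0\le\ip f{\psi(a)}\le\E[f\mid x\text{ matches }a]\le1/\ell$. Hence
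\[
N(f)\ge\ell\|f\|^2\ge\sqrt{\ell/2}\,\|f\|,
\]
and any valid exponent satisfies $\kappa\ge\frac14\log_2(1/\pi_0)-\frac12$.

\paragraph{Theorem~\ref{thm:peaks}.} Let $\mu\le1/2$, let $u_0,\dots,u_m$ be orthonormal, and put $\psi_p(c)=\sqrt{1-\mu}\,u_0+\sqrt\mu\,u_c$ for $1\le c\le m$. For $f=u_0^{\otimes\ell}$ and $\ve=(1-\mu)^{\ell/2}$, every word is an $(\ve,1)$-peak. There are $m^\ell\ge(1/\ve)^{(\ln m)/\mu}$ of them. For $f=\psi(o)$, every word within distance $j$ of $o$ is a peak with $\ve=\gamma=(1-\mu)^j$. So a factor $\ell^{\Omega(r)}$ is also necessary when $r$ is large.

\subsection{Finding the closest discrete product state}\label{app:quantum}

\begin{corollary}
Fix a finite set of single-qubit pure states. Given copies of an arbitrary $\ell$-qubit mixed state $\varrho$, one can find a product of these states whose fidelity with $\varrho$ is within $\ve$ of the largest possible, with probability at least $2/3$ and in time $\poly(\ell,1/\ve)$.
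\end{corollary}

\begin{proof}
After identifying states that differ by a phase, the dictionary is $\mu$-separated for some constant $\mu>0$. Let $f$ be a purification of $\varrho$ with auxiliary space $H'$. The fidelity of $\psi(a)$ is $\|f_a\|^2$. If the largest fidelity is below $\ve$, any answer is correct. Otherwise a maximizer $a$ is a $(\sqrt\ve,1)$-peak, with witness $f_a/\|f_a\|$.

For prefixes $a,b$ of length $p$, let $P$ project the first $p$ qubits onto $\psi(a)$, and let $U$ be a product of single-qubit unitaries taking $\psi(a)$ to $\psi(b)$. Up to complex conjugation,
\[
\ip{f_a}{f_b}=\operatorname{tr}(\varrho UP)=\tfrac12\operatorname{tr}(\varrho U)-\tfrac12\operatorname{tr}\big(\varrho U(I-2P)\big).
\]
Both $U$ and $U(I-2P)$ have circuits of polynomial size, so Hadamard tests estimate these traces to inverse polynomial accuracy. Apply Theorem~\ref{thm:search} with $r=0$, estimate the fidelity of each listed state to within $\ve/2$, and output the best.
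\end{proof}

\end{document}
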